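\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,dsfont,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}

\title{A dichotomy for the minimax exponent of copulas\\ with a moving convex boundary and unknown margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parameter of an $L_p$-norm spherical copula can be read off the boundary of its support if the margins are known. We determine how much of this kind of information survives when they are unknown. We consider densities on strictly convex bodies in dimension $n\ge3$ that behave like the power $\alpha-1$ of the distance to the boundary, for any $0<\alpha<2$, under smoothness and nondegeneracy conditions. If marginal transformations cannot reproduce the motion of the boundary to first order, the local minimax rate for sample size $m$ is $m^{-(6-\alpha)/(4+2\alpha)+o(1)}$, and ranks suffice to attain it. Otherwise, for infinitely differentiable families, the exponent is at most $1/2$. The parameter $p$ has exponent $1/2$ in the $L_p$-norm spherical family, but the larger exponent after a generic linear mixing. We also disprove, for every $\beta\neq1$, the conjecture of Bernard, M\"uller and Oesting on the generalized Gini mean difference.
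\end{abstract}

\section{Introduction}

Parametric copulas are usually fitted without a model for the margins, and inference is then based on ranks. For regular families and sample size $m$ this leads to the rate $m^{-1/2}$ \citep{ggr}, and efficiency at this rate has been studied in detail for Gaussian copulas \citep{hnw,saw}. The $L_p$-norm spherical copulas of \citet{bmo} are not regular. For $p>n-1$ they arise from the random vector $Y$ in $\R^n$ with density
\begin{equation}\label{lp}
b_p\,(1-\|y\|_p^p)^{\alpha-1}\one_{[\|y\|_p<1]},\qquad \alpha=1-\frac{n-1}{p},
\end{equation}
whose margins are uniform on $(-1,1)$. The copula of $Y$ is called circular, and that of $(|Y_1|,\dots,|Y_n|)$ positive. \citet{bmo} propose to estimate $p$ by the smallest exponent whose unit ball contains the data. A boundary layer of width $t$ has probability of order $t^\alpha$, so the error is of order $m^{-1/\alpha}$, as in the nonregular models of \citet{smith}. This requires exact margins, however. Empirical margins displace the observations by the much larger amount $m^{-1/2}$.

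One may therefore ask whether the boundary is of any use when the margins are unknown. The closest published result that we know is due to \citet{ea}. They construct a non-smooth copula for which the margins can be estimated at the rate $\log m/m$, but their copula is known. \citet{rs} obtain fast rates for functionals of a support boundary by averaging local estimates, but their coordinates are observed.

We answer the question for the copula parameter, in every dimension $n\ge3$ and for the whole nonregular range $0<\alpha<2$. The supports are strictly convex and satisfy conditions (A1)--(A3) below. Call a family rigid if marginal transformations cannot reproduce the motion of its boundary to first order. For rigid families the best rate is $m^{-r+o(1)}$ with
$$r=\frac{6-\alpha}{4+2\alpha}.$$
For infinitely differentiable families that are not rigid, the exponent cannot exceed $1/2$. We always have $1/2<r<1/\alpha$. For the correlations of a uniform distribution on a generic ellipsoid, $r=5/6$. For $\alpha<2/3$ the error is smaller than the spacing $1/m$ of the normalized ranks. We determine only the exponent, and our estimators are not designed for practical sample sizes.

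The following heuristic explains the value of $r$. Within an interval of length $h$, ranks give relative positions up to $\delta=\sqrt{h/m}$. A slab of width $h$ typically contains an observation within $\delta$ of the boundary once $mh\delta^\alpha=1$. Averaging over $1/h$ slabs suggests the error $\delta\sqrt h=m^{-r}$. For a proof we must remove a bias that can be much larger than this. We must also show that the observations lying far closer to the boundary than $\delta$ do not help.

Section~\ref{sec:model} contains the model, the main theorem and a geometric lemma. The estimators are constructed in Section~\ref{sec:upper}, and the lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:ex} treats $L_p$-norm spherical and elliptical copulas. It ends with a separate argument that refutes the conjecture which motivated \citet{bmo}.

\section{Copulas with a moving boundary}\label{sec:model}

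Let $n\ge3$ and let $\Theta\subset\R^k$ be open. Let $C_\theta$ be the copula of a random vector $Z$ with density
\begin{equation}\label{model}
f_\theta(z)=b(\theta,z)\,\psi(\theta,z)^{\alpha(\theta)-1}\one_{[\psi(\theta,z)>0]},\qquad z\in\R^n .
\end{equation}
We write $\psi_j,\psi_{jl}$ for derivatives in $z$ and $\dot\psi$ for the gradient in $\theta$. Put $K_\theta=\{\psi(\theta,\cdot)\ge0\}$. We fix $\theta_0$ and write $K=K_{\theta_0}$ and $\alpha_0=\alpha(\theta_0)$.
\begin{itemize}
\item[(A1)] The function $\psi$ is $C^2$ and is concave in $z$. The functions $b>0$ and $\alpha\in(0,2)$ are $C^1$. Each $K_\theta$ is compact and strictly convex. The marginal distribution functions $G_j(\theta,t)$ of $Z$ are $C^2$ where $0<G_j<1$.
\end{itemize}
Then $\nabla\psi\ne0$ on $\partial K$. The $2n$ points of $K$ at which a coordinate is extremal are called \emph{tips}. Let $J_j$ be the open interval of values of $z_j$ on the interior of $K$. The sets $\partial K\cap\{z_j=t\}$ with $t\in J_j$ are called \emph{slices}. At a tip of $z_j$, every other coordinate $z_l$ lies in $J_l$. At $\theta=\theta_0$ we impose two nondegeneracy conditions.
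\begin{itemize}
\item[(A2)] The derivative $\psi_j$ does not vanish identically on any slice $\partial K\cap\{z_j=t\}$.
\item[(A3)] Let $N$ be a set of $n-1$ or $n-2$ indices. At every point of $\partial K$ where $\psi_l=0$ for all $l\in N$, the matrix $(\psi_{ll'})_{l,l'\in N}$ is negative definite.
\end{itemize}
Condition (A3) holds whenever $\partial K$ has positive curvature. For $a\in\R^k$ and univariate functions $v=(v_1,\dots,v_n)$ put
$$\cA(a,v)(z)=a\cdot\dot\psi(\theta,z)+\sum_{j=1}^n\psi_j(\theta,z)\,v_j(z_j).$$

\begin{definition}
The family is \emph{rigid} at $\theta_0$ if, for $\theta=\theta_0$, the equation
\begin{equation}\label{flex}
\cA(a,v)=0\quad\text{on $\partial K$ without its tips}
\end{equation}
has no solution with $a\ne0$ and continuous $v_j:J_j\to\R$.
\end{definition}

We observe $m$ independent vectors with copula $C_\theta$ and arbitrary unknown continuous margins $F=(F_1,\dots,F_n)$.

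\begin{definition}
The \emph{minimax exponent} $r(\theta_0)$ is the supremum of all $r$ for which there are a neighbourhood $\Theta_0$ of $\theta_0$ and estimators $\hat\theta_m$ such that
$$\sup_{\theta\in\Theta_0}\sup_F P_{\theta,F}\big(|\hat\theta_m-\theta|>m^{-r}\big)\to0 .$$
\end{definition}

\begin{theorem}\label{main}
Let $n\geq 3$ and assume (A1)--(A3).\\
a) If the family is rigid at $\theta_0$, then $r(\theta_0)=(6-\alpha_0)/(4+2\alpha_0)$. Every smaller exponent is attained by an estimator that depends only on the ranks.\\
b) If it is not rigid at $\theta_0$, and $\psi,b,\alpha$ are $C^\infty$, then $r(\theta_0)\le1/2$.
\end{theorem}

Conditions (A1)--(A3) are in force until the end of Section~\ref{sec:lower}. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ do not depend on $m$, on $F$, or on $\theta$ near $\theta_0$. We use the scales
$$\delta_*=m^{-2/(2+\alpha_0)},\qquad h_*=m\delta_*^2=\delta_*^{1-\alpha_0/2},\qquad \eps_*=\delta_*\sqrt{h_*}=m^{-(6-\alpha_0)/(4+2\alpha_0)} .$$
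They satisfy $mh_*\delta_*^{\alpha_0}=1$ and $\eps_*=h_*/\sqrt m$.

\subsection{Marginal transformations that preserve the boundary}

Let $\Omega$ be the open set on which all $\psi_l(\theta_0,\cdot)$ are nonzero. Suppose that $\psi_l$ vanished on a relatively open part of $\partial K$, or of a slice $\{z_j=t\}$ with $j\ne l$. That part would contain a segment parallel to the $l$-th axis. By strict convexity and (A2), the set $\Omega\cap\partial K$ is therefore dense in $\partial K$ and meets every slice.

A \emph{weight} is a smooth function with compact support in $\Omega$. On $\Omega$, any one coordinate can locally be replaced by $\psi$. Since $n\ge3$, a partition of unity gives the following fact.
\begin{itemize}
\item[(D)] Let $\pi$ be a weight, $x(\theta,z)$ a $C^1$ function and $j\ne l$. The image of the measure $\pi x\dd z$ under $(\psi,z_j,z_l)$ has a density that is $C^1$ in these three variables and in $\theta$ near $\theta_0$.
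\end{itemize}
Let $\sigma_\theta$ be the measure on $\partial K_\theta$ with surface density $\Gamma(\alpha)b/|\nabla\psi|$. For a weight $\pi_j$, the image of $\pi_j\cA(a,v)\sigma_\theta$ under $z_j$ has a density
\begin{equation}\label{Mj}
\cM_j(a,v)(t)=D_j(t)v_j(t)+\sum_{l\ne j}\int\kappa_{jl}(t,t')v_l(t')\dd t'+a\cdot\kappa_j(t)
\end{equation}
with $C^1$ coefficients. If $\pi_j$ is a bump with the sign of $\psi_j$ around a point of the slice $\{z_j=t\}$, then $D_j(t)>0$. Solving $\cM_j=0$ for $v_j$ shows that every solution of \eqref{flex} is $C^1$. It is $C^\infty$ if every slice has a point in $\Omega$ near which $\psi$ and $b$ are $C^\infty$.

\begin{lemma}\label{nosym}
Let $K\subset\R^n$, $n\ge3$, be any strictly convex body with $C^2$ boundary. If $v_j\in C^1(J_j)$ and the field $v(z)=(v_1(z_1),\dots,v_n(z_n))$ is tangent to $\partial K$ away from the tips, then $v=0$.
\end{lemma}

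\begin{proof}
Near a tip of $z_j$ the other coordinates form a chart of $\partial K$, in which the field is $C^1$. So $v$ generates a flow $\Phi_s$, $s\in\R$, on $\partial K$. The points of a slice $\{z_j=t\}$ keep a common $j$-th coordinate. As $\Phi_s$ is injective, they never reach a tip of $z_j$. Hence the tips are fixed and $\Phi_s$ acts coordinatewise.

We claim that $v_j(c)=0$ implies $v(z)=0$ at every interior point $z$ of $K$ with $z_j=c$. For $n\ge4$ this follows by induction, applying the lemma to $K\cap\{z_j=c\}$.

Let $n=3$ and $j=1$. On the curve $\partial K\cap\{z_1=c\}$ we have $\psi_2v_2+\psi_3v_3=0$ and $\psi_2\psi_3\ne0$, except at four points. If the claim fails, then $v_2v_3\ne0$ at some point of this curve. Let $B$ be a small connected neighbourhood of that point in $\partial K$. As $s\to\infty$, the second and third coordinates on $\Phi_s(B)$ converge uniformly to constants. A line meets $\partial K$ at most twice and $\Phi_s(B)$ is connected, so its diameter tends to zero. The same holds as $s\to-\infty$. But $B$ contains a point with $z_1\ne c$, and along its orbit $|z_1-c|$ is positive and monotone. It cannot tend to zero in both directions. This proves the claim.

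The zero set of $v$ is closed in the interior of $K$. It is open by the claim, since within a small cube we can change one coordinate at a time. It is nonempty, again by the claim, because a fixed tip of $z_1$ provides a zero of $v_2$. Hence $v=0$.
\end{proof}

\section{Rank-based estimators}\label{sec:upper}

In this section the family is rigid. We pass to the coordinates $u_j=G_j(\theta,z_j)$ and keep the notation. On $(0,1)^n$ the copula density has the form \eqref{model}, with $\psi\in C^2$ and $b\in C^1$, so (D) and \eqref{Mj} remain valid. A solution $(a,v)$ of \eqref{flex} in the new coordinates gives one in the old coordinates, with components $(v_j\circ G_j-a\cdot\dot G_j)/\partial_tG_j$. By rigidity and Lemma~\ref{nosym}, the only solution is zero.

Let $I=[\tau,1-\tau]$. From now on the $v_j$ and the $\cM_j(a,v)$ are functions on $I$. In norms and inner products, finite-dimensional components carry counting measure. For a vector $\pi_0$ of weights put $\cM_0(a,v)=\int\pi_0\cA(a,v)\dd\sigma_\theta$, and let $\cM_\theta=(\cM_0,\dots,\cM_n)$. The next lemma uses a Fredholm argument familiar from additive regression \citep[cf.][]{mln}.

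\begin{lemma}\label{inverse}
There are a rational $\tau>0$ and weights $\pi_0,\dots,\pi_n$ with the following properties. On the support of $\pi_j$, all coordinates $u_l$ with $l\ne j$ lie in the interior of $I$. For $\theta$ near $\theta_0$, the operator $\cM_\theta$ has a left inverse $\cL_\theta$ that is bounded and Lipschitz in $\theta$, both on $L^1$ and on $L^\infty$.
\end{lemma}

\begin{proof}
Let $\theta=\theta_0$. For some $\tau_0>0$, every slice $\{u_j=t\}$ has a point in $\Omega$ whose other coordinates lie in $(\tau_0,1-\tau_0)$. This holds for $t$ near $0$ or $1$ because the slice is then near a tip, and for the other $t$ by compactness. For $\tau\le\tau_0$, finite sums of bumps thus give $\pi_1,\dots,\pi_n$ with $D_j>0$ on $I$. By \eqref{Mj}, the kernel of $(\cM_1,\dots,\cM_n)$ in $L^2$ is finite-dimensional and consists of continuous functions.

This kernel contains the space $\mathcal N_\tau$ of continuous $(a,v)$ with $\cA(a,v)=0$ on $\partial K\cap(\tau,1-\tau)^n$. For $\tau'<\tau\le\tau_0$ the restriction $\mathcal N_{\tau'}\to\mathcal N_\tau$ is injective, as we see by evaluating $\cA$ at the points just chosen. The dimensions stabilize as $\tau\downarrow0$. So for small $\tau$ every element of $\mathcal N_\tau$ extends to a solution of \eqref{flex}, and $\mathcal N_\tau=\{0\}$. Fix such a $\tau$. As $\Omega\cap\partial K$ is dense in $\partial K$, finitely many components of $\pi_0$ make $\cM=\cM_{\theta_0}$ injective.

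Now $\cM^*\cM=\mathcal D+\mathcal K$, where $\mathcal D(a,v)=(a,(D_j^2v_j)_j)$ and $\mathcal K$ has a bounded kernel. This operator is injective, hence invertible on $L^2$. Its inverse equals $\mathcal D^{-1}-\mathcal D^{-1}\mathcal K(\cM^*\cM)^{-1}$, so it is bounded on $L^\infty$, and by symmetry on $L^1$. All coefficients are Lipschitz in $\theta$, and we take $\cL_\theta=(\cM_\theta^*\cM_\theta)^{-1}\cM_\theta^*$.
\end{proof}

We may use any fixed number of independent samples of size $m$. An event is \emph{negligible} if its probability decays faster than every power of $m$. Whenever an estimate is undefined or leaves a fixed compact neighbourhood of its possible true values, we return a default value. This will be a negligible event. All steps use only comparisons between observations. Thus the estimators are rank-based, and we may analyse them with observations $U\sim C_\theta$.

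\paragraph{A preliminary estimator.}
For $a\neq0$, the function $\cA(a,0)$ does not vanish identically on $\partial K\cap I^n$. Hence, for $\theta,\theta'$ near $\theta_0$, there is $u\in\partial K_\theta$ in a fixed compact subset of $(0,1)^n$ with $|\psi(\theta',u)|\asymp|\theta-\theta'|$. Near $u$ there is a cube of side $\asymp|\theta-\theta'|$ that lies outside one support and at a comparable depth inside the other. Therefore $\|C_\theta-C_{\theta'}\|_\infty\gtrsim|\theta-\theta'|^{n+1}$. Outside a negligible event the empirical copula is within $m^{-1/3}$ of $C_\theta$. A minimum distance estimator then has error $O(m^{-c})$ for some $c>0$.

\paragraph{Cells.}
Choose $h\asymp h_*$ such that $1/h$ and $\tau/h$ are integers. Let $q_{j\nu}$ be the empirical $\nu h$-quantile of $U_j$ in one separate sample. The intervals $(q_{j\nu},q_{j,\nu+1}]$ are called cells. Since $mh$ grows polynomially, outside a negligible event all cells have length $h(1+O(m^{-c}))$, after decreasing $c$. We condition on such a sample. The piecewise linear maps $\lambda_j$ with $\lambda_j(q_{j\nu})=\nu h$ and their derivatives then differ from the identity and from $1$ by $O(m^{-c})$. We keep only the cells that are mapped into $I$.

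Our target is $\vartheta=(\theta,(q_{j\nu}))$. We regard $(q_{j\nu})_\nu$ as a step function on $I$, and write $\Pi$ for averaging over the steps. An estimator with error $e=\hat\vartheta-\vartheta$ has \emph{accuracy} $(\delta,\eps)$ if $\|e\|_\infty\lesssim\delta$ outside a negligible event and
$$\E|\langle x,e\rangle|\lesssim\eps\|x\|_\infty\qquad\text{for all deterministic }x.$$
Fix a small $\eta>0$ and a neighbourhood on which $|\alpha-\alpha_0|\le\eta$. Put $\rho=m^{-\eta}$ and $\delta_1=\delta_*m^{6\eta/\alpha_0}$. The preliminary estimator, together with $\hat q_{j\nu}=\nu h$, has accuracy $(\rho^3,\rho^3)$.

We improve it by a Newton step. Its bias is removed by a Taylor expansion with independent copies of the estimator. This device and the use of two error norms follow \citet{kl}.

\begin{lemma}\label{step}
Let $\delta_1\le\delta\le\rho^3$. From an estimator of accuracy $(\delta,\eps)$ one can construct an estimator of accuracy $(\rho\delta,\ \rho\eps+\delta\sqrt h+\delta^2/\rho^2)$, using a fixed multiple of the number of samples.
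\end{lemma}

\begin{proof}
Put $\Delta=\delta/\rho$ and fix an integer $L\ge1/\eta$. Take independent copies $\hat\vartheta^0,\dots,\hat\vartheta^L$ of the estimator, with errors $e^l$. To copy $l$ attach the empirical margins $\tilde F^l_j$ of a fresh sample. For $u_j$ in cell $\nu$ put
$$\hat u_j^l=\hat q^l_{j\nu}+\tilde F^l_j(u_j)-\tilde F^l_j(q_{j\nu})=u_j+(e^l_j+\xi^l_j)(\lambda_j(u_j)).$$
This defines $\xi^l$, whose $\theta$-component is zero. Bernstein's inequality on a grid of mesh $1/m$ gives $\|\xi^l\|_\infty\lesssim\delta_*\log^2m\lesssim\rho\delta$ outside a negligible event. Moreover, $\langle x,\xi^l\rangle$ is a centred mean of $m$ independent variables of size $O(h\|x\|_\infty)$. Hence $\E|\langle x,\xi^l\rangle|\lesssim\delta\sqrt h\,\|x\|_\infty$.

\emph{The estimator.} For a new observation $U$ with all coordinates in the retained cells, let $d=\psi(\theta,U)$ and $d_l=\psi(\hat\theta^l,\hat U^l)$. With $\hat\alpha=\alpha(\hat\theta^0)$ and $\varphi(t)=(t-\hat\alpha)e^{-t}$, define
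$$H=\Delta\sum_{s=0}^L\frac{\varphi^{(s)}(d_0/\Delta)}{s!}\prod_{l=1}^s\frac{d_l-d_0}{\Delta}.$$
Other observations contribute zero. Let $\hat M_0$ and $\hat M_{j\nu}$ be the means, over one more sample, of
\begin{equation}\label{stat}
\Delta^{-\hat\alpha}\pi_0(\hat U^0)H\qquad\text{and}\qquad h^{-1}\Delta^{-\hat\alpha}\pi_j(\hat U^0)H\,\one_{[U_j\in\text{ cell }\nu]} .
\end{equation}
The new estimator is $\hat\vartheta^1-\Pi\cL_{\hat\theta^0}\hat M$.

\emph{Expansion.} Condition on the copies, and suppose that all their errors are $O(\delta)$. Then
\begin{equation}\label{lin}
d_l-d=\cA\big((e^l+\xi^l)\circ\lambda\big)(U)+O(\delta^2).
\end{equation}
The statistic $H$ is affine in each of $d_1,\dots,d_L$. Replace these by $d$, one at a time, and apply Taylor's formula to the last expression. As $\rho^{L+1}\le\Delta$, we get, with $\zeta=e^{-d/(2\Delta)}$,
\begin{equation}\label{tele}
H=\Delta\varphi(d/\Delta)+\varphi'(d/\Delta)(d_1-d)+\sum_{l=1}^LH_l\,(d_l-d)+O(\Delta^2\zeta).
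\end{equation}
Here $|H_l|\lesssim\rho\zeta$, and $H_l$ \emph{does not depend on copy $l$}.

Let $\cS[x]$ be the conditional mean of \eqref{stat} with $H$ replaced by $x(U)$. By (D), near the supports of the weights, $d$ and any two coordinates of $U$ have a joint density $O(d^{\alpha-1})$. Thus $|x|\le\zeta$ implies $\|\cS[x]\|_\infty\lesssim1$. It also implies that $y\mapsto\cS[x\,\cA(y\circ\lambda)]$ has norm $O(1)$ on $L^1$ and on $L^\infty$. Indeed, each block of this operator is either a bounded multiplication followed by $\Pi$, or has a bounded kernel.

For the first two terms of \eqref{tele} we use that the densities in (D) are Lipschitz and that
$$\int_0^\infty\varphi(t)t^{\alpha-1}\dd t=(\alpha-\hat\alpha)\Gamma(\alpha),\qquad\int_0^\infty\varphi'(t)t^{\alpha-1}\dd t=(1+\hat\alpha-\alpha)\Gamma(\alpha).$$
The first identity gives $\cS[\Delta\varphi(d/\Delta)]=O(\Delta^2)$. By the second, on step functions the operator $y\mapsto\cS[\varphi'(d/\Delta)\cA(y\circ\lambda)]$ differs from $\cM_\theta$ in both norms by
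$$O(\Delta+\delta\log m+m^{-c}+h)=O(\rho).$$
The four errors come from freezing the densities at $d=0$, replacing $(\hat\alpha,\hat U^0)$ by $(\alpha,U)$, removing $\lambda$, and removing $\Pi$.

We have $\Pi\cL_\theta\cM_\theta e^1=e^1$ and $\|\cL_{\hat\theta^0}-\cL_\theta\|\lesssim\delta$. By \eqref{lin} and \eqref{tele}, the new error is therefore
\begin{equation}\label{newerr}
\sum_{l=1}^L\big(\cR_le^l+\cR_l'\xi^l\big)-\Pi\cL_{\hat\theta^0}\big(\hat M-\cS[H]\big)+O(\Delta^2),
\end{equation}
with the last term in $L^\infty$. The operators $\cR_l$ and $\cR_l'$ do not depend on copy $l$, and have norms $O(\rho)$ and $O(1)$ on both $L^1$ and $L^\infty$. We set them to zero on the negligible event that one of the other copies has too large an error.

\emph{Error bounds.} Our choices give $mh\Delta^\alpha\gtrsim m^{5\eta}$. Each coordinate of $\hat M$ is a sum of independent terms of size $O(\Delta/(mh\Delta^\alpha))$, with total variance $O(\Delta^2/(mh\Delta^\alpha))$. By Bernstein's inequality, $\|\hat M-\cS[H]\|_\infty\lesssim\rho^2\Delta=\rho\delta$ outside a negligible event. As $\Delta^2\le\rho\delta$, all terms of \eqref{newerr} are $O(\rho\delta)$.

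For the second bound, $\langle x,\hat M\rangle$ has conditional standard deviation $O(\Delta(m\Delta^\alpha)^{-1/2}\|x\|_\infty)$, which is $O(\delta\sqrt h\,\|x\|_\infty)$. Next, $\langle x,\cR_le^l\rangle=\langle\cR_l^*x,e^l\rangle$, where $\cR_l^*x$ is independent of $e^l$ and $\|\cR_l^*x\|_\infty\lesssim\rho\|x\|_\infty$. This term contributes $O(\rho\eps\|x\|_\infty)$. In the same way the terms with $\xi^l$ contribute $O(\delta\sqrt h\,\|x\|_\infty)$.
\end{proof}

A fixed number of applications of Lemma~\ref{step} brings $\delta$ down to $\delta_1$. After $\lceil2/\eta\rceil$ further applications with $\delta=\delta_1$, we obtain
$$\E|\hat\theta-\theta|\lesssim m^{-2}+\delta_1\sqrt h+\delta_1^2/\rho^2\le\eps_*m^{O(\eta)} .$$
Since $\eta$ is arbitrary, every exponent below $(6-\alpha_0)/(4+2\alpha_0)$ is attained.

\section{Lower bounds}\label{sec:lower}

We return to the coordinates $z$. Call a function of $z$ \emph{admissible} if it is sufficiently close to $\psi(\theta_0,\cdot)$ in $C^2$ on a fixed neighbourhood of $K$, to which all densities are now confined. Concavity is not required. By (A3), each coordinate still has exactly two critical points on the boundary, and these tips are nondegenerate. Put $\gamma_j=\sum_{l\ne j}\psi_l^2$, and let $r_j$ be the distance of $z_j$ from the endpoints of its range.

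\begin{lemma}\label{geo}
Let $Z$ have a density \eqref{model} with $\psi$ admissible, $b$ bounded and $\alpha$ near $\alpha_0$. The following bounds hold uniformly, for small $d$.\\
a) On the support, $\gamma_j+\psi\asymp r_j$, and the distance to the nearer tip of $z_j$ is $O(\sqrt{r_j})$.\\
b) Restricted to $\{\psi(Z)\le d\}$, the law of $Z_j$ has a density $O(d^\alpha)$.\\
c) Restricted to this event, the law of $(Z_j,Z_l)$, $j\ne l$, has a density with $L^q$ norm $O(d^\alpha)$ for each $1\le q<2$.
\end{lemma}

\begin{proof}
Write $z=(y,x)$, where $y$ holds the one or two chosen coordinates, and work near a boundary point. If $\nabla_x\psi\ne0$ there, then $(\psi,y)$ has a density $O(s^{\alpha-1})$ at $\psi=s$. Otherwise, by (A3), $\psi(y,\cdot)$ is locally uniformly concave, with a maximum $\psi^*(y)$ at $x^*(y)$. We have $\nabla\psi^*\neq0$ and
$$|\nabla_x\psi|^2\asymp|x-x^*(y)|^2\asymp\psi^*(y)-\psi .$$
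If $y=z_j$, the point is a tip and $\psi^*\asymp r_j$. This gives a), which is trivial away from the tips. The set $\{\psi(y,\cdot)=s\}$ is a convex hypersurface of diameter $O(\sqrt{\psi^*-s})$. By the coarea formula, $(\psi,y)$ has a density $O\big(s^{\alpha-1}(\psi^*(y)-s)^{(\dim x-2)/2}\big)$ on $\{s<\psi^*(y)\}$. The last exponent is nonnegative in b) and at least $-1/2$ in c). Integrate over $s\le d$ and use Minkowski's inequality.
\end{proof}

The next proof carries a sample along with the boundary without changing its ranks. A point that moves in coordinate $j$ drags its neighbours in that coordinate along. A dragged point that is itself close to the boundary compensates in the \emph{other} coordinates, and so on. We choose the scales so that this cascade stops and never returns to an earlier point.

\begin{theorem}\label{ranks}
Let $\eta>0$ and $\eps\le m^{-2\eta}\eps_*$. Let $f_t$, $0\le t\le\eps$, be densities of the form \eqref{model}, possibly depending on $m$, with $\psi(t,\cdot)$ admissible and $\alpha=\alpha_0+O(1/\log m)$. Suppose that $\psi$ is bounded in $C^2$, and $\log b$ and $\alpha$ in $C^1$, as functions of $(t,z)$. Then the total variation distance between the laws of the ranks of $m$ observations from $f_0$ and from $f_\eps$ tends to zero.
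\end{theorem}

\begin{proof}
We may take $\eta$ small. Put $\delta=\delta_*$ and $h=m^{-\eta}h_*$, so that
$$\delta\le h,\qquad m\delta^\alpha h\asymp m^{-\eta},\qquad\delta^{\alpha-2}\lesssim h^{-2}.$$
Fix an integer $L>1+1/\eta$. As the tips are nondegenerate, the endpoints of the ranges are $C^2$ in $t$. After affine changes of the coordinates all ranges are $(-1,1)$, and then $\dot\psi=0$ at the tips.

\emph{The velocities.} Let $\phi:\R\to[0,1]$ be smooth, equal to $1$ near $0$ and supported in $(-1,1)$. Put $\chi=\phi(\psi/\delta)$. Near the boundary define a vector $g$ and a matrix $Q$ by
$$g=-\frac{\dot\psi\,\nabla\psi}{|\nabla\psi|^2},\qquad Q_{jj}=\phi(\gamma_j/h),\qquad Q_{lj}=(1-Q_{jj})\frac{\psi_j\psi_l}{\gamma_j}\quad(l\ne j).$$
Then $\nabla\psi\cdot Qv=\nabla\psi\cdot v$ for all $v\in\R^n$. For a finite labelled set $\cY$ of points in the support, define vector fields recursively by $v^0[\cY]=0$ and
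$$w^s[\cY]=\chi\,\big(g-Qv^s[\cY]\big),\qquad v_j^{s+1}[\cY](z)=\sum_{y\in\cY}\phi\Big(\frac{z_j-y_j}{h}\Big)\,w_j^s[\cY\setminus\{y\}](y).$$
The field $V[\cY]=v^L[\cY]+w^L[\cY]$ satisfies
\begin{equation}\label{tangent}
\dot\psi+\nabla\psi\cdot V=(1-\chi)(\dot\psi+\nabla\psi\cdot v^L),
\end{equation}
which vanishes near the boundary. In a sample $\cZ=\{Z^1,\dots,Z^m\}$, the point $Z^i$ gets the velocity $V^i=V[\cZ\setminus\{Z^i\}](Z^i)$. This is a $C^1$ field in all $nm$ variables. By \eqref{tangent}, its flow $\Phi_t$ maps $K_0^m$ onto $K_t^m$.

Call a point \emph{shallow} if $\psi\le2\delta$. Let $W-1$ be the largest number of shallow points in a coordinate slab of width $6h$. Lemma~\ref{geo} b) gives $P(W>s)\lesssim h^{-1}(Cm^{-\eta})^s$ for integers $s\geq1$, so all moments of $W$ are bounded.

Put $\omega_j=(h+r_j)^{1/2}$. On $\{\psi\le\delta\}$, Lemma~\ref{geo} a) gives $\max(\gamma_j,h)\asymp\omega_j^2$ and $|\psi_l|\lesssim\omega_j$ for $l\ne j$. Hence
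$$|g_j|\lesssim\omega_j,\qquad|Q_{lj}|\lesssim\omega_l/\omega_j,\qquad|\nabla Q|\lesssim1/h .$$
Moreover, $\omega_j(z)\asymp\omega_j(y)$ if $|z_j-y_j|\le h$. Induction on $s\le L$ yields
\begin{equation}\label{bounds}
|v_j^s|+|w_j^s|\lesssim W^s\omega_j,\qquad|\nabla v^s|\lesssim W^s/h,\qquad|\nabla w^s|\lesssim W^s\delta^{-1}\one_{[\psi\le\delta]} .
\end{equation}

\emph{The flow almost produces the right distribution.} For the field $V=V[\cZ\setminus\{Z^i\}]$, let $T_i$ be the value at $Z^i$ of
$$\frac{\partial_tf+\operatorname{div}(fV)}{f}=(\partial_t+V\cdot\nabla)\log b+\dot\alpha\log\psi+\operatorname{div}V+(\alpha-1)\frac{\dot\psi+\nabla\psi\cdot V}{\psi}.$$
By Liouville's formula, the pullback $p_t$ of $f_t^{\otimes m}$ under $\Phi_t$ satisfies $\partial_tp_t=p_t\,(\sum_iT_i)\circ\Phi_t$. Consequently
\begin{equation}\label{tv}
\|p_\eps-p_0\|_1\le\int_0^\eps\E_t\Big|\sum_iT_i\Big|\dd t ,
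\end{equation}
where $\E_t$ refers to $f_t^{\otimes m}$. Apply the same formula to one point, with $v^L$ frozen, and differentiate the total mass. This shows that $T_i$ has conditional mean zero given the other points.

Let $T_i^{i'}$ be $T_i$ computed without $Z^{i'}$. It also has conditional mean zero, which gives the usual leave-one-out identity $\E_t T_iT_{i'}=\E_t(T_i-T_i^{i'})(T_{i'}-T_{i'}^i)$ for $i\ne i'$. Therefore
$$\E_t\Big(\sum_iT_i\Big)^2\le\sum_i\E_t\Big(T_i^2+\sum_{i'\ne i}(T_i-T_i^{i'})^2\Big).$$
By \eqref{tangent} and \eqref{bounds}, both $T_i$ and $T_i^{i'}$ are $O(W^LB(Z^i))$, where
$$B=h^{-1}+\max(\psi,\delta)^{-1}+|\log\psi|,\qquad\E_tB^2\lesssim h^{-2}+\delta^{\alpha-2}\lesssim h^{-2}.$$
Only $O(W^L)$ points enter the recursion for $T_i$. Deleting $Z^i$ changes $W$ by at most one and makes it independent of $Z^i$. Thus $\E_t(\sum T_i)^2\lesssim m/h^2$, and \eqref{tv} is $O(\eps\sqrt m/h)=O(m^{-\eta})$. So for $\cZ\sim f_0^{\otimes m}$, the law of $\Phi_\eps(\cZ)$ is within $o(1)$ of $f_\eps^{\otimes m}$.

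\emph{The flow preserves the ranks with probability tending to one.} A \emph{chain} consists of distinct shallow points $y^1,\dots,y^s$ and indices $j_1,\dots,j_{s-1}$, such that consecutive indices differ and $y^i,y^{i+1}$ are within $3h$ in coordinate $j_i$. It is a \emph{cycle} if $s\ge2$ and $y^s,y^1$ are within $3h$ in a coordinate $j_s\notin\{j_{s-1},j_1\}$. With probability tending to one, the initial sample has the following properties:
\begin{enumerate}
\item[(i)] $W$ is at most a fixed constant;
\item[(ii)] all shallow points have $\gamma_j>2h$ for all $j$;
\item[(iii)] no chain has $L$ points;
\item[(iv)] there is no cycle.
\end{enumerate}
Property (i) follows from the tail bound for $W$. By Lemma~\ref{geo} a) and b), the expected numbers of violations of (ii) and (iii) are $O(m^{-\eta})$ and $O(m^{1-\eta(L-1)})$.

For (iv), consider the intervals $J$ of length $6h$ with endpoints in $3h\mathbb Z$. Let $N^{jl}$ be the matrix with entries $mP(\psi(Z)\le2\delta,\,Z_j\in J,\,Z_l\in J')$. The expected number of cycles with given indices is at most $\operatorname{tr}(N^{j_sj_1}N^{j_1j_2}\cdots N^{j_{s-1}j_s})$, and this is at most the product of the Frobenius norms. For $q<2$ each such norm is at most the $\ell^q$ norm of the entries. By H\"older's inequality and Lemma~\ref{geo} c), the latter is $O(m\delta^\alpha h^{2-2/q})=O(m^{-\eta}h^{1-2/q})$. This tends to zero for $q$ close to $2$. By (iii), only the finitely many lengths $s<L$ matter.

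Assume (i)--(iv). As long as no point has moved by more than a small multiple of $\delta$, the velocities are bounded by (i) and \eqref{bounds}. Hence all points move by $O(\eps)=o(\delta)$. At every time, a point with $\chi\ne0$ was therefore initially shallow and has $Q_{jj}=0$ for all $j$. Also, coordinates within $2h$ of each other were initially within $3h$.

Unfolding the recursion now expresses $w_j^s[\cY](y)$ as a sum over chains of at most $s+1$ points that start at $y$, continue in $\cY$, and have $j_1\ne j$. Each term depends only on $j$ and its chain, and vanishes unless all steps of the chain are currently at most $h$. By (iii), $w^{L-1}$ and $w^L$ agree here.

Let $y\neq Z^i$ and $|y_j-Z^i_j|\le h$. Then no contributing chain from $y$ reaches $Z^i$. If it arrived through a coordinate other than $j$, closing it through $j$ would give a cycle. If it arrived through $j$, its previous point would differ from $y$ and be within $2h$ of $y$ in coordinate $j$, which again gives a cycle. It follows that
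$$V^i_j=\sum_{y\in\cZ}\phi\Big(\frac{Z^i_j-y_j}{h}\Big)\,w^L_j[\cZ\setminus\{y\}](y)\qquad\text{for all } i.$$
At each time, all $j$-th coordinates thus follow one Lipschitz field on the line. Their order does not change.
\end{proof}

To pass from ranks to arbitrary estimators we use Ramsey's theorem, as is done for comparison algorithms by \citet{msm}.

\begin{lemma}\label{ramsey}
Let $C,C'$ be copulas with densities whose rank laws for sample size $m$ have total variation distance $d$. For every test $\Lambda$ and every $\eps>0$ there are continuous margins $F$ with $|\E_{C,F}\Lambda-\E_{C',F}\Lambda|\le d+3\eps$.
\end{lemma}

\begin{proof}
Split a set of $nm$ positive integers into $n$ consecutive blocks of size $m$. Given a rank pattern, place the $j$-th coordinates of $m$ points in the prescribed order, independently and uniformly in the intervals $(i,i+1)$ with $i$ in block $j$. Colour the set by the means of $\Lambda$ for all patterns, rounded down to multiples of $\eps$. There are finitely many colours, so some infinite set of integers has all its $nm$-subsets of one colour.

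Split its first $nN$ elements into $n$ consecutive blocks of size $N$. Let $F_j$ be uniform on the unit intervals of block $j$. Replace both copula densities by their averages on cubes of side $1/N$. If no two observations share an interval, the mean of $\Lambda$ given the intervals is then within $\eps$ of one fixed $[0,1]$-valued function of the ranks. As $N\to\infty$, the probability of sharing and the $L^1$ errors of the replacement tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
a) Attainability was shown in Section~\ref{sec:upper}. By Theorem~\ref{ranks} and Lemma~\ref{ramsey}, no test separates $\theta_0$ from a point at distance $m^{-2\eta}\eps_*$, uniformly in the margins. An estimator with error $o(m^{-2\eta}\eps_*)$ would provide such a test. Let $\eta\downarrow0$.

b) Let $(a,v)$ solve \eqref{flex} with $a\ne0$. Each $v_j$ is $C^\infty$ on $J_j$. Solving \eqref{flex} for $v_j$ shows that $v_j(z_j)$ extends smoothly along $\partial K$ to a tip of $z_j$. By (A3) there is a smooth curve through the tip on which $r_j=x^2$, where $x$ is the curve parameter. A smooth even function of $x$ is a smooth function of $x^2$ \citep{whitney}. So $v_j$ extends to a smooth function on $\R$ with compact support.

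For small $s$, pull $f_{\theta_0+sa}$ back under the coordinatewise map $z\mapsto z+sv(z)$. The resulting density $\tilde f_s$ has the copula $C_{\theta_0+sa}$. Its boundary is a smooth normal graph over $\partial K$, and by \eqref{flex} the height has no linear term in $s$. The heights for $s$ and $-s$ therefore differ by $O(s^3)$, with all derivatives. Hence there are fields $g_s$, bounded with all derivatives, such that $\mathrm{id}+s^3g_s$ maps the support of $\tilde f_{-s}$ onto that of $\tilde f_s$.

Take $s=m^{-1/2-\eta}$, and let $\bar f_t$ be the image of $\tilde f_{-s}$ under $\mathrm{id}+tg_s$. Since $s^3\le m^{-3/2}$ and $(6-\alpha_0)/(4+2\alpha_0)<3/2$, Theorem~\ref{ranks} applies to $\bar f_t$, $0\le t\le s^3$. The functions $\psi$ belonging to $\bar f_{s^3}$ and $\tilde f_s$ have the same zero set and differ by $O(s)$ in $C^1$, so their ratio is $1+O(s)$. The functions $b$ and the exponents also differ by $O(s)$. These two densities thus have Hellinger distance $O(s)=o(m^{-1/2})$. Consequently the distance between the rank laws at $\theta_0\pm sa$ tends to zero. Lemma~\ref{ramsey} gives $r(\theta_0)\le1/2+\eta$.
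\end{proof}

\section{$L_p$-norm spherical and elliptical copulas}\label{sec:ex}

Both types of behaviour occur for the vector $Y$ in \eqref{lp}.

\begin{theorem}\label{lpthm}
Let $n\ge3$, and let $p>n-1$ be the unknown parameter.\\
a) For the positive and the circular $L_p$-norm spherical copula, $r(p)=1/2$.\\
b) Let $A$ be a known $n\times n$ matrix all of whose minors are nonzero. For the copula of $AY$,
$$r(p)=\frac{5p+n-1}{6p-2n+2}.$$
\end{theorem}

For $n=3$ and $p=4$, matrices arbitrarily close to the identity thus raise the exponent from $1/2$ to $11/10$.

\begin{proof}
a) The vector $(|Y_1|^p,\dots,|Y_n|^p,1-\|Y\|_p^p)$ is Dirichlet with parameters $(1/p,\dots,1/p,\alpha)$, and the signs of $Y$ are independent of it. The maps $y\mapsto\operatorname{sgn}(y)|y|^p$ are increasing. Both models therefore contain a regular parametric submodel, and $r(p)\le1/2$.

Conversely, $\E|Y_1Y_2|$ has a positive derivative in $p$ \citep[proof of Theorem~8]{bmo}. For either copula it is the mean of a Lipschitz function, so it is estimated from the ranks with error $O_P(m^{-1/2})$.

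b) Put $B=A^{-1}$, whose minors are also nonzero. Let $x=Bz$ and $\psi=1-\sum|x_i|^p$, and write $x^\circ=\operatorname{sgn}(x)|x|^{p-1}$ componentwise. Since $p>2$, the function $\psi$ is $C^2$ in $(p,z)$. We check the hypotheses of Theorem~\ref{main} a).

For (A1) it remains to consider $G_j$. Write $Y=R\,\Xi/\|\Xi\|_p$, where $R=\|Y\|_p$ and $\Xi$ is independent of $R$, with density proportional to $\|\xi\|_p^{-n}$ on the Euclidean unit sphere. The $C^2$ function $(A\xi)_j/\|\xi\|_p$ has no critical points on the sphere except its extrema. So its distribution function $H(p,t)$ is $C^2$ between them. Split the law of $Y$ by a smooth cutoff in $R$ close to $1$. The inner part has a compactly supported $C^2$ density. The outer part contributes an integral of $H(p,t/R)$, which can be differentiated twice under the integral sign.

If (A2) failed, the section $\{z_j=t\}$ of $K$ would equal the projection of $K$ along the $j$-th axis. By symmetry the same would hold for $-t$, so $t=0$ by strict convexity. Thus $\sum_iB_{ij}x_i^\circ=0$ whenever $\sum_iA_{ji}x_i=0$. Equivalently, there are $c_i\ne0$ with $\sum c_iy_i^\circ=0$ whenever $\sum y_i=0$. The vectors $(1,-1,0)$, $(1,0,-1)$ and $(1,1,-2)$, padded with zeros, give $2=2^{p-1}$. This is false.

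At a point as in (A3), $x^\circ$ is orthogonal to the columns of $B$ with index in $N$. So $x$ has more than $|N|$ nonzero entries. For $y\ne0$ supported in $N$, the vector $By$ has fewer than $|N|$ zero entries. Hence $\sum|x_i|^{p-2}(By)_i^2>0$, which is (A3). We also see that no $x_i$ vanishes at a tip.

Finally, suppose that $(1,v)$ solves \eqref{flex}. Each hyperplane $\{x_i=0\}$ meets each slice in a nowhere dense set, and $\psi$ is $C^\infty$ off these hyperplanes. So $v$ is $C^\infty$. On the curve $x_1=s>0$, $x_2=\dots=x_n=((1-s^p)/(n-1))^{1/p}$, equation \eqref{flex} reads
$$s^p\log s=\Psi_0(s,s^p)+s^{p-1}\Psi_1(s,s^p),$$
with $\Psi_0,\Psi_1$ smooth near the origin. The right side is a finite linear combination of powers of $s$ plus $O(s^p)$. This is impossible as $s\downarrow0$, so the family is rigid.
\end{proof}

For $p=2$ we can let the whole correlation matrix be unknown. The proof uses reflections along chords parallel to the axes, as in \citet{john}.

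\begin{theorem}
Let $n\ge3$ and fix $0<\alpha<2$. Consider the elliptical copulas of the densities proportional to $(1-z^\top\Sigma^{-1}z)^{\alpha-1}$ on $\{z^\top\Sigma^{-1}z<1\}$, where $\Sigma$ is an unknown positive definite correlation matrix. If every row of $\Sigma_0$ has a nonzero off-diagonal entry, then $r(\Sigma_0)=(6-\alpha)/(4+2\alpha)$.
\end{theorem}

\begin{proof}
Put $P=\Sigma_0^{-1}$ and $y=Pz$, so that $\psi_j=-2y_j$. Conditions (A1) and (A3) are clear. If $y_j$ vanished on a slice $\{z_j=t\}$, then row $j$ of $P$, and hence of $\Sigma_0$, would vanish off the diagonal. So (A2) holds.

Suppose that \eqref{flex} holds for a direction $\dot\Sigma$, that is, $\frac12z^\top\dot Pz+\sum y_jv_j(z_j)=0$ on $\partial K$. By central symmetry we may take the $v_j$ odd. Restrict to the plane $z_3=\dots=z_n=0$. There the quadratic forms $z_1y_1$, $z_2y_2$ and $y_1y_2$ are a basis, so $\frac12z^\top\dot Pz=c_1z_1y_1+c_2z_2y_2+cy_1y_2$. On the boundary ellipse, apart from finitely many points,
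$$c+\frac{v_1(z_1)+c_1z_1}{y_2}+\frac{v_2(z_2)+c_2z_2}{y_1}=0 .$$
Both fractions are bounded, because $y_1$ and $y_2$ have no common zero. The first is odd under the linear reflection that fixes $z_1$ and reverses $y_2$. This reflection preserves the affine image of the uniform distribution on the circle. So the first fraction has mean zero under that distribution, and likewise the second. Hence $c=0$.

Applying this to all pairs of coordinates gives $\dot P=DP+PD$, where $D$ is diagonal with entries $\dot P_{jj}/(2P_{jj})$. Thus $\dot\Sigma=-(\Sigma_0D+D\Sigma_0)$. As $\dot\Sigma$ has zero diagonal, $D=0$ and $\dot\Sigma=0$. The family is rigid, and Theorem~\ref{main} a) applies.
\end{proof}

\subsection{The conjecture on the generalized Gini mean difference}

For $0<\beta<2$ let $S_\beta(C,C)=\E\|X-X'\|_2^\beta$, where $X$ and $X'$ are independent with distribution $C$. Conjecture~9 of \citet{bmo} asserts that the circular $L_{3-\beta}$-norm spherical copula maximizes $S_\beta$ among bivariate copulas. The case $\beta=1$ is a theorem of \citet{bm}. It is the only case in which the assertion is true.

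\begin{theorem}
Let $n\ge2$ and $0<\beta<2$. If $p\in(n-1,\infty)$ is not an even integer, the circular $L_p$-norm spherical copula does not maximize $S_\beta$ among $n$-dimensional copulas. In particular, the conjecture is false for every $\beta\ne1$.
\end{theorem}

\begin{proof}
Rescale to $[-1,1]^n$. Let $f$ be the density \eqref{lp}, let $B$ be the open unit $L_p$-ball, and suppose that $f$ is a maximizer. For $\phi\in C_c^\infty(B)$ and small $|t|$, the function $f+t\,\partial_1\partial_2\phi$ is a density with the same margins. Differentiating in $t$ shows that
$$\Psi=f*\partial_1\partial_2\|\cdot\|_2^\beta$$
vanishes almost everywhere on $B$. The kernel here is $O(\|z\|_2^{\beta-2})$, so $\Psi\in L^1+L^\infty$. The Fourier transform of the kernel is a nonzero multiple of the locally integrable function $\xi_1\xi_2\|\xi\|_2^{-n-\beta}$. Hence
$$\int f\,\partial_1\partial_2\phi\dd z=c\int\Psi\,(-\Delta)^{(n+\beta)/2}\phi\dd z ,$$
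where $\Delta$ is now the Laplacian. Outside $B$, the function $(-\Delta)^{(n+\beta)/2}\phi$ is a fixed, possibly zero, multiple of $\phi*\|\cdot\|_2^{-2n-\beta}$. Therefore
$$\partial_1\partial_2f(z)=c'\int_{\R^n\setminus B}\Psi(y)\,\|z-y\|_2^{-2n-\beta}\dd y,\qquad z\in B,$$
and this is $C^\infty$ on $B$. By \eqref{lp}, however, $\partial_1\partial_2f$ is a nonzero multiple of
$$\operatorname{sgn}(z_1z_2)\,|z_1z_2|^{p-1}(1-\|z\|_p^p)^{\alpha-3}.$$
This is $C^\infty$ across $z_1=0$ only if $p$ is an even integer.
\end{proof}

The argument does not identify the bivariate maximizer for $\beta\ne1$, and we leave that question open.

\end{document}
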